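# Gauss Errs on the Safe Side: Finite-Step Guarantees for One-Run Privacy Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-run audit of DP-SGD gains considerable power by treating canary scores as Gaussian. Agrawal, Wei, Singh, Magdon-Ismail and Zikas support this step with a formula for the Kolmogorov distance between the score and its Gaussian model. The formula holds for fixed parameters, up to an unspecified additive $O(1/T)$, where $T$ is the number of steps. In the same model, we determine this distance with vanishing relative error as the variance of the summed observations grows, uniformly in the sampling rate and the noise level. In the usual training regime our error bound is fully explicit. We then prove that the approximation errs in a known direction. Under explicit conditions, the Gaussian model's $\varepsilon$ never exceeds the true $\varepsilon$, with no correction term, down to exponentially small $\delta$. We identify the exponential rate at which this stops being true, and derive a finite-sample confidence guarantee for the auditor on the actual, non-Gaussian scores.

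## 1 Introduction

Differential privacy (DP) [1] limits what a computation can reveal about any one record, and DP-SGD [2] is the standard way to train models under it. A privacy proof concerns an idealized algorithm, while users are exposed to its implementation. *Privacy auditing* examines the implementation by attacking it and converting the attack's success into a lower bound on $\varepsilon$.

Steinke et al. [3] showed that one training run suffices for an audit if it contains many test records, called *canaries*. Agrawal et al. [4] recently obtained much stronger one-run bounds. They sum each canary's observations over training, fit one Gaussian to the scores of present canaries and another to those of absent canaries, and report a lower confidence bound on the $\varepsilon$ of this pair.

The score of a present canary is not Gaussian. The main theorem of [4] states that its Kolmogorov distance to the moment-matched Gaussian is $L+O(1/T)$, where
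$$L=\frac{q(1-q)|1-2q|\,C^3}{6\sqrt{2\pi T}\,[\sigma^2+q(1-q)C^2]^{3/2}}.$$
Here $q$ is the sampling rate, $C$ the clipping norm and $\sigma$ the noise level. The remainder has an unspecified dependence on these parameters, and in the experiments of [4], $1/T$ is nearly ninety times $L$. Moreover, an audit must not overstate $\varepsilon$, and a distance does not say which way the error points. This leaves two questions:

> How far is the canary score from Gaussian at a given, finite choice of parameters? And is the $\varepsilon$ of the Gaussian pair a lower bound on the true $\varepsilon$?

**Our contributions.**

*The Kolmogorov distance for all sampling rates and noise levels.* Theorem 1 gives one formula whose relative error is controlled by absolute constants. It shows exactly when $L$ is the leading term and what replaces it otherwise. For fixed parameters with $q\ne1/2$, the remainder becomes an explicit $O(T^{-3/2})$. For fixed noise and $q\asymp T^{-1/2}$, where $L$ itself has order $1/T$, it becomes an explicit $O(T^{-2})$.

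*An error of known sign.* Theorem 2 compares the true and Gaussian densities in both tails. Theorem 3 deduces that the Gaussian pair does not overstate $\varepsilon$, in either order of the neighboring datasets. The result needs $q<1/2$ and an exponentially small lower limit on $\delta$. Proposition 1 shows that no guarantee reaching exponentially small $\delta$ can dispense with these restrictions.

*A confidence guarantee for the actual scores.* Proposition 2 removes the assumption of Gaussian scores from the guarantee of [4]. At their parameters, this costs at most $0.0022$ in confidence and nothing in $\varepsilon$.

## 2 Preliminaries

### 2.1 Differential privacy and hockey-stick divergence

For probability laws $P,Q$, let
$$\delta_{P,Q}(\varepsilon)=\sup_S\,\bigl(P(S)-e^\varepsilon Q(S)\bigr),\qquad \varepsilon_{P,Q}(\delta)=\inf\{\varepsilon\ge0:\delta_{P,Q}(\varepsilon)\le\delta\}.$$
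Suppose that $P,Q$ are the laws of a statistic of a mechanism's output on two neighboring datasets. If the mechanism is $(\varepsilon,\delta)$-DP, then $\varepsilon$ is at least both $\varepsilon_{P,Q}(\delta)$ and $\varepsilon_{Q,P}(\delta)$.

We write $\varphi,\Phi$ for the standard Gaussian density and CDF, $\bar\Phi=1-\Phi$, and $h_k$ for the probabilists' Hermite polynomials. The Kolmogorov distance $d_{\rm K}$ is the uniform distance between CDFs. Constants in $O(\cdot)$ and $\asymp$ are absolute unless some parameters are declared fixed.

### 2.2 Canary observations and scores

**Model 1** (Canary-observation model [4])**.** At step $t\le T$, an absent canary yields the observation $Z_t$ and a present canary yields $CB_t+Z_t$. The variables $B_t\sim\mathrm{Bernoulli}(q)$ and $Z_t\sim\mathcal N(0,\sigma^2)$ are independent, with $0<q<1$ and $\sigma>0$. The score is the sum of the observations divided by $\sqrt T$.

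By [4, Proposition 2], adaptive DP-SGD follows this model when the canary's clipped gradient always has norm $C$ and the other gradients are orthogonal to it. Replacing $\sigma$ by $\sigma/C$, we take $C=1$. Put
$$u=q(1-q),\quad \rho=1-2q,\quad \mu=Tq,\quad v=Tu,\quad s=\sigma\sqrt T,\quad V=s^2+v,$$
$$\lambda=\rho v/V^{3/2},\qquad \kappa=v/V^2,\qquad \nu=\mu/\sqrt V.$$
In this notation, $L=\varphi(0)|\lambda|/6$.

The sum of a present canary's observations is $W\sim\mathrm{Bin}(T,q)+\mathcal N(0,s^2)$. A common affine map changes none of our distances, so we work with $X=(W-\mu)/\sqrt V$. Let $P$, $F$ and $p$ be its law, CDF and density. On this scale the Gaussian model is $G=\mathcal N(0,1)$, and the absent-canary law is exactly $Q=\mathcal N(-\nu,s^2/V)$.

## 3 Related Work

The one-run audits of Steinke et al. [3] and Mahloujifar et al. [5] do not assume a form for the score distribution. Nasr et al. [6], Andrew et al. [7] and Agrawal et al. [4] use Gaussian fits. Koskela [8] gives examples in which a parametric fit substantially overstates $\varepsilon$, so the validity of a fit needs proof. The exact pair $(P,Q)$ appears in the last-iterate analysis of Steinke et al. [9], who evaluate its privacy numerically from known parameters. We prove an inequality between this pair and its Gaussian model over a whole parameter region. This matters in an audit, where the implemented parameters are in doubt.

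The theorem of [4] applies the classical Edgeworth expansion [10]. For fixed parameters, further terms of that expansion also improve the order of the remainder, though without uniformity or numerical constants. The closest explicit general bound we know is due to Derumigny et al. [11, Theorem 3.1]. Its remainder includes $0.195K_4/T$, where $K_4\ge1$ is the kurtosis of one observation. The periodic term in our Theorem 1 is a smoothed form of Esseen's lattice correction [12].

Slud's inequality [13] is a classical precedent for one-sided normal approximation. It bounds binomial upper tails from below at certain integer thresholds. Gopi et al. [14] observed numerically that a different Gaussian approximation, applied to the privacy loss, can understate $\varepsilon$. Our density comparison starts from the saddlepoint method of Daniels [15], which Alghamdi et al. [16] have used for privacy accounting. Our confidence bound combines Lindeberg's replacement argument with the Hermite expansion of the $\chi^2$-divergence (see [17]).

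## 4 Methodology

We first estimate the real and imaginary parts of the characteristic function separately, keeping the factor $v$ in every error term. This gives relative bounds even when $q$ is very small. Exponential tilting then changes $W$ only by a shift and a new sampling rate. An estimate at the mean that is uniform in $q$ therefore controls the density on the whole real line. Proofs are in the appendices.

### 4.1 Convergence rate of the Gaussian approximation

Define the smooth and periodic corrections
$$\mathcal E(x)=-\varphi(x)\Bigl[\frac\lambda6h_2(x)+\frac{(1-6u)\kappa}{24}h_3(x)+\frac{\lambda^2}{72}h_5(x)\Bigr],\qquad \Psi_s(w)=\sum_{j\ge1}e^{-2\pi^2j^2s^2}\frac{\sin2\pi jw}{\pi j}.$$
Let $\psi_s=\max_w\Psi_s(w)$ and
$$D=\sup_x\bigl\{|\mathcal E(x)|+\psi_s\,vV^{-3/2}\varphi(x)\bigr\}.$$

**Theorem 1** (Uniform Kolmogorov-distance formula)**.** *In Model 1, let $T,q,\sigma$ be any parameters with $V\ge100$.*

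*(a) We have*
$$d_{\rm K}(P,G)=D\Bigl(1+O\Bigl(\frac{\log V}{\sqrt V}\Bigr)\Bigr),\qquad D\asymp\frac{v}{V^{3/2}}\Bigl(|\rho|+\frac1{\sqrt V}+e^{-2\pi^2s^2}\Bigr).$$
*If $s^2\ge\log V$, the relative error is $O(1/V)$.*

*(b) If $s^2\ge\log V$ and $q\neq1/2$, then*
$$\Bigl|\frac{d_{\rm K}(P,G)}{L}-1\Bigr|\le\frac{4}{(1-2q)^2\,[\sigma^2+q(1-q)]\,T}.$$

Fixing $q,\sigma$ and letting $T\to\infty$ recovers the theorem of [4]. We also obtain the exact range in which its leading term is correct.

**Corollary 1.** *Along any sequence of parameters with $V\to\infty$ and $q\ne1/2$, we have $d_{\rm K}(P,G)/L\to1$ if and only if $V^{-1/2}+e^{-2\pi^2s^2}=o(|1-2q|)$.*

### 4.2 Direction of the approximation error

**Assumption 1.** $(1-2q)\,\sigma\sqrt T\ge10$ and $\sigma^2T\ge\log T$.

This holds, for example, whenever $q\le1/4$, $\sigma\ge1$ and $T\ge400$. Let $\Theta=\rho/u$, which is close to $1/q$ for small $q$.

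**Theorem 2** (Density comparison)**.** *Under Assumption 1,*
$$p(x)\le e^{-0.3\lambda}\varphi(x)\quad\text{for }x\le-\tfrac52,\qquad p(x)\ge e^{0.3\lambda}\varphi(x)\quad\text{for }\tfrac52\le x\le\Theta\sqrt V.$$
*If $5/2\le z\le\rho\sqrt V/5$, then also $|\log(p/\varphi)|\le\lambda z^3/2$ on $[-z,z]$.*

In these ranges, a present canary produces more high scores and fewer low scores than the Gaussian model predicts. Both effects make it easier to detect.

**Theorem 3** (The Gaussian pair gives a true lower bound)**.** *Under Assumption 1, for every $\delta$ with*
$$\lambda^{-1}e^{-\Theta^2V/2}\le\delta\le10^{-3}\min\{1,\nu\},$$
*we have*
$$\varepsilon_{G,Q}(\delta)\le\varepsilon_{P,Q}(\delta)\qquad\text{and}\qquad\varepsilon_{Q,G}(\delta)\le\varepsilon_{Q,P}(\delta).$$
*The second inequality holds for all $0<\delta\le10^{-3}\min\{1,\nu\}$.*

*Further, let $z=\nu+\sqrt{2\log(1/(\lambda\delta))}$ and $a=\lambda z^3/2$. If $z\le\rho\sqrt V/5$ and $a<1/2$, then*
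$$\varepsilon_{P,Q}(\delta)\le\varepsilon_{G,Q}((1-2a)\delta)+a,\qquad \varepsilon_{Q,P}(\delta)\le\varepsilon_{Q,G}((1-2a)\delta)+a.$$

The last part limits how conservative the Gaussian pair can be. The next result locates the point at which it stops being conservative.

**Proposition 1** (Limits of validity)**.** *Fix $q$ and $\sigma$. There is $c^\star\ge0$ such that, for every $c>0$, the limit*
$$\lim_{T\to\infty}\frac{\varepsilon_{P,Q}(e^{-cT})-\varepsilon_{G,Q}(e^{-cT})}{T}$$
*exists, is positive if $c<c^\star$, and is negative if $c>c^\star$. For $q\ge1/2$ we have $c^\star=0$. For $q<1/2$, $c^\star$ is given by (12) and satisfies*
$$\frac{\Theta^2}{2}(\sigma^2+u)\le c^\star\le\frac2{q^2}(\sigma^2+u).$$

The exponent in Theorem 3 is thus optimal within a factor of 9 for all $q\le1/4$ and all $\sigma$.

### 4.3 Confidence guarantee without Gaussian scores

The auditor of [4] builds a confidence region for the two means and variances, and outputs the least $\varepsilon$ over that region. Its stated guarantee assumes Gaussian scores and concerns the $\varepsilon$ of the Gaussian pair. We remove both qualifications. Let
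$$\varepsilon_{\rm Gauss}=\max\{\varepsilon_{G,Q}(\delta),\varepsilon_{Q,G}(\delta)\},\qquad\varepsilon_{\rm true}=\max\{\varepsilon_{P,Q}(\delta),\varepsilon_{Q,P}(\delta)\}.$$

**Proposition 2.** *Suppose Assumption 1 holds and $\delta$ is in the range of Theorem 3. Let an auditor compute $\widehat\varepsilon$ from independent scores, at most $m$ of which come from present canaries. Suppose $\Pr[\widehat\varepsilon\le\varepsilon_{\rm Gauss}]\ge1-\alpha$ when the scores follow $G$ and $Q$. Then, when they follow $P$ and $Q$,*
$$\Pr[\widehat\varepsilon\le\varepsilon_{\rm true}]\ge1-\alpha-0.43\,\frac{q(1-q)(1-2q)}{\sigma^3}\sqrt{\frac mT}.$$

The Bonferroni region of [4] satisfies the hypothesis at its nominal level. For their bootstrap region, the proposition transfers whatever coverage that region has on Gaussian scores.

## 5 Numerical Results

We evaluate the bounds at the parameters of [4]: $T=2500$, $q=0.0819$, $\sigma=2.6245$, $\delta=10^{-5}$ and $m=5000$. We also include their three implementation errors. All entries come from the formulas above; we ran no training experiments.

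| Setting | $L$ | Bound on $\lvert d_{\rm K}/L-1\rvert$ | Bound on confidence loss |
|---|---|---|---|
| Correct implementation | $4.55\times10^{-6}$ | $3.3\times10^{-4}$ | $0.0022$ |
| Noise halved | $3.47\times10^{-5}$ | $1.3\times10^{-3}$ | $0.017$ |
| Steps doubled | $3.22\times10^{-6}$ | $1.7\times10^{-4}$ | $0.0015$ |
| Sampling rate doubled | $6.58\times10^{-6}$ | $5.1\times10^{-4}$ | $0.0031$ |

For the correct implementation, Theorem 1 certifies $|d_{\rm K}-L|\le1.5\times10^{-9}$. The remainder bound of [11] exceeds $2\times10^{-4}$ here. Theorem 3 applies for every $\delta\in[e^{-10^6},10^{-3}]$, and at $\delta=10^{-5}$ it gives $a<0.018$.

## 6 Discussion

Within Model 1 and the range of Theorem 3, replacing the canary score by its Gaussian model cannot inflate $\varepsilon$. We did not optimize the numerical constants. Our results rely on the model: they do not cover background gradients that overlap the canary, or implementation errors that change the shape of the noise. Audits that do not assume a score distribution [3, 5, 8] remain appropriate in those cases.

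## Appendix A. Convergence theory for the canary score

Throughout this appendix, $V\ge100$. Note that $\lambda^2\le\kappa\le1/V$. Let
$$\chi(t)=e^{-iqt}(1-q+qe^{it}),\qquad f(t)=\chi(t)^Te^{-s^2t^2/2},$$
so that $f$ is the characteristic function of $W-\mu$. Define
$$r(\xi)=f(\xi/\sqrt V)-e^{-\xi^2/2}(1-i\lambda\xi^3/6).$$

**Lemma 1.** *For $0\le\xi\le\sqrt V$,*
$$|\operatorname{Re}r|\le\kappa\Bigl[\frac{\xi^4}{24}e^{-11\xi^2/24}+0.0175\,\xi^6e^{-\xi^2/2}\Bigr],\tag{1}$$
$$|\operatorname{Im}r|\le\frac{|\lambda|}V\Bigl[0.0078\,\xi^7e^{-11\xi^2/24}+(0.0011\,\xi^9+0.02\,\xi^5)e^{-\xi^2/2}\Bigr],\tag{2}$$
$$\operatorname{Re}r=e^{-\xi^2/2}\Bigl[\frac{(1-6u)\kappa\xi^4}{24}-\frac{\lambda^2\xi^6}{72}\Bigr]+O\Bigl(\frac\kappa V(\xi^6+\xi^{12})e^{-11\xi^2/24}\Bigr).\tag{3}$$
*Moreover, $\int_{\sqrt V}^{\pi\sqrt V}|r|\le0.003\,\kappa/\sqrt V$. If $s^2\ge\log V$, the same bound holds for $\int_{\sqrt V}^\infty|r|$.*

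*Proof.* Put $y=4\sin^2(t/2)$. Direct calculation gives $|\chi|^2=1-uy$, and hence $|\chi|^T\le e^{-v(1-\cos t)}$. For $0\le t\le1$ it also gives
$$\frac{\chi'}{\chi}=-u\,\frac{\sin t+i\rho y/2}{1-uy}.$$
On this interval write $f=\exp(-Vt^2/2+A+iB)$, with $A,B$ real and zero at the origin. Then
$$A'=v\Bigl(t-\frac{\sin t}{1-uy}\Bigr),\qquad B'=-\frac{v\rho}2\cdot\frac y{1-uy}.$$
Since $0\le u\le1/4$,
$$t-\frac{t^3}6\le\frac{\sin t}{1-uy}\le2\tan\frac t2\le t+\frac{t^3}{10},\qquad t^2-\frac{t^4}{12}\le\frac y{1-uy}\le4\tan^2\frac t2\le t^2+\frac{t^4}5.$$
The last inequality in each chain need only be checked at $t=1$, because $\tan$ has nonnegative Taylor coefficients. Integrating and putting $t=\xi/\sqrt V$ gives
$$|A|\le\frac{\kappa\xi^4}{24}\le\frac{\xi^2}{24},\qquad\Bigl|B+\frac{\lambda\xi^3}6\Bigr|\le\frac{|\lambda|\xi^5}{50V},\qquad|B|\le0.187|\lambda|\xi^3.$$
Now (1) and (2) follow from
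$$|e^A\cos B-1|\le|A|e^{|A|}+B^2/2,\qquad|e^A\sin B-B|\le|AB|e^{|A|}+|B|^3/6.$$
Expanding $A'$ gives $A=(1-6u)\kappa\xi^4/24+O(\kappa\xi^6/V)$. Then (3) follows from
$$e^A\cos B-1=A-B^2/2+O\bigl((A^2+B^4)e^{|A|}\bigr).$$

For $t\ge1$, let $\omega(t)=e^{-v(1-\cos t)-s^2t^2/2}$, which dominates both $|f|$ and $e^{-Vt^2/2}$. If $v\ge1$, then $|f-e^{-Vt^2/2}|\le2v\omega$. If $v<1$, then $|f-e^{-Vt^2/2}|\le vt^2e^{-s^2t^2/2}\le e^2vt^2\omega$. In either case, $|r(t\sqrt V)|\le8vt^3\omega(t)$. We have
$$\int_1^\pi8t^3\omega\,dt\le200e^{-0.45V}.$$
If $s^2\ge\log V$, then also
$$\int_\pi^\infty8t^3\omega\,dt\le8\Bigl(\frac{\pi^2}{s^2}+\frac2{s^4}\Bigr)e^{-\pi^2s^2/2}\le18V^{-4.9}.$$
For $V\ge100$, the two bounds sum to less than $0.003V^{-3}$. Multiplying by $v\sqrt V$ completes the proof. ∎

**Proof of Theorem 1(b).** Fourier inversion gives
$$F(x)-\Phi(x)=\frac\lambda6(1-x^2)\varphi(x)+\frac1\pi\int_0^\infty\bigl[\sin(\xi x)\operatorname{Re}r-\cos(\xi x)\operatorname{Im}r\bigr]\frac{d\xi}\xi.\tag{4}$$
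Integrating (1) and (2) with the usual Gaussian moments yields
$$\begin{aligned}
\frac1\pi\int_0^{\sqrt V}|\operatorname{Re}r|\,d\xi&\le\varphi(0)\kappa\Bigl[\tfrac18\bigl(\tfrac{12}{11}\bigr)^{5/2}+0.2625\Bigr]\le0.42\,\varphi(0)\kappa,\\
\frac1\pi\int_0^{\sqrt V}|\operatorname{Re}r|\,\frac{d\xi}\xi&\le\frac\kappa\pi\Bigl[\tfrac1{12}\bigl(\tfrac{12}{11}\bigr)^2+0.14\Bigr]\le0.08\,\kappa,\\
\frac1\pi\int_0^{\sqrt V}|\operatorname{Im}r|\,\frac{d\xi}\xi&\le\frac{\varphi(0)|\lambda|}V\Bigl[0.117\bigl(\tfrac{12}{11}\bigr)^{7/2}+0.1755\Bigr]\le\frac{2.1L}V.
\end{aligned}\tag{5}$$
The range $\xi>\sqrt V$ contributes at most $0.001\kappa/V\le0.01L/(\rho^2V)$ to (4). At $x=0$ the sine term vanishes, which proves the lower bound on $d_{\rm K}$.

For the upper bound, let $y=\min\{|x|,2^{-1/2}\}$. The first term of (4) has absolute value at most $L(1-y^2)$. This is immediate for $|x|\le1$, and for $|x|\ge1$ it follows from $(x^2-1)e^{-x^2/2}\le2e^{-3/2}<1/2$. By the first two lines of (5), the sine term on $[0,\sqrt V]$ has absolute value at most
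$$0.42\,\varphi(0)\kappa y=\frac{2.52\,Ly}{|\rho|\sqrt V}.$$
Maximizing the sum of these two bounds over $y$ gives at most $L+1.59L/(\rho^2V)$. Since $1.59+2.1+0.01<4$, the claim follows. ∎

**Proof of Theorem 1(a).**

*Size of $D$.* The functions $\varphi h_2,\varphi h_3,\varphi h_5$ are linearly independent, so $\|\mathcal E\|_\infty\asymp|\lambda|+|1-6u|\kappa+\lambda^2$. If $|\rho|\ge1/2$, then $|\lambda|\ge\kappa$. Otherwise $|1-6u|=(1-3\rho^2)/2\ge1/8$. Hence $\|\mathcal E\|_\infty\asymp|\lambda|+\kappa$.

The function $\Psi_s$ is the sawtooth $\frac12-(w-\lfloor w\rfloor)$ convolved with $\mathcal N(0,s^2)$, so $\psi_s\le1/2$. Using this for $s\le1$ and summing the series for $s>1$ gives $\psi_s=O(e^{-2\pi^2s^2})$. The first Fourier coefficient gives a matching lower bound. This proves the stated order of $D$.

*Low frequencies.* With $w=\mu+x\sqrt V$, inversion reads
$$F(x)-\Phi(x)=-\frac1\pi\operatorname{Im}\int_0^\infty e^{-it(w-\mu)}\bigl(f(t)-e^{-Vt^2/2}\bigr)\frac{dt}t.$$
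By (2), (3) and the tail bound of Lemma 1, the range $t\le\pi$ contributes
$$\mathcal E(x)+O\bigl((|\lambda|+\kappa)/V\bigr).$$
If $s^2\ge\log V$, the remaining range and $\psi_svV^{-3/2}$ are also $O((|\lambda|+\kappa)/V)$. This settles that case.

*High frequencies.* Now suppose $s^2<\log V$, so that $v/V=1+O(\log V/V)$ and $v\ge0.95V$. The Gaussian term on $t>\pi$ contributes $O(\kappa/V)$. Put $k(t)=e^{-s^2t^2/2}/t$. Since $e^{it\mu}\chi(t)^T$ is $2\pi$-periodic, what remains is
$$-\frac1\pi\sum_{j\ge1}\operatorname{Im}\Bigl[e^{-2\pi ijw}\int_{-\pi}^\pi e^{-it(w-\mu)}\chi(t)^Tk(2\pi j+t)\,dt\Bigr].\tag{6}$$
The function $|k'(t)|=(s^2+t^{-2})e^{-s^2t^2/2}$ decreases for $t>0$. For $|t|\le\pi$, we also have $(2\pi j-|t|)^2\ge(2\pi-|t|)^2+4\pi^2(j-1)^2$. Therefore
$$\sum_{j\ge1}|k(2\pi j+t)-k(2\pi j)|=O\bigl(|t|(1+s^2)e^{-2\pi^2s^2+2\pi s^2|t|}\bigr).$$
On this interval $|\chi(t)|^T\le e^{-2vt^2/\pi^2}$, and $s^4=O(v)$. Replacing $k(2\pi j+t)$ by $k(2\pi j)$ thus changes (6) by $O(\psi_s\log V/V)$.

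After this replacement the integral is real, by conjugate symmetry, and (6) becomes
$$\Psi_s(w)\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{-it(w-\mu)}\chi(t)^Tdt=\Psi_s(w)\Bigl(\frac{\varphi(x)}{\sqrt V}+O(1/V)\Bigr).$$
For the equality, replacing $\chi^T$ by $f$ costs $O(s^2V^{-3/2})$, and replacing $f$ by $e^{-Vt^2/2}$ costs $O(1/V)$ by Lemma 1. Uniformly in $x$, we obtain
$$F(x)-\Phi(x)=\mathcal E(x)+\Psi_s(w)\,vV^{-3/2}\varphi(x)+O(D\log V/\sqrt V).$$
This gives the upper bound on $d_{\rm K}$. Since $\Psi_s$ is odd and 1-periodic, $\Psi_s(\mu+x\sqrt V)$ takes both values $\pm\psi_s$ within $V^{-1/2}$ of any given $x$. Over that distance, $\mathcal E$ and $\psi_svV^{-3/2}\varphi$ change by $O(D/\sqrt V)$. This gives the lower bound. ∎

**Proof of Corollary 1.** By Theorem 1, $d_{\rm K}/D\to1$. Under the stated condition, every term in $D$ other than the $h_2$ term is $o(L)$, so $D/L\to1$.

Conversely, suppose $D/L\to1$. Taking $x=0$ gives $D\ge L(1+6\psi_s/|\rho|)$, so $\psi_s=o(|\rho|)$. Suppose that $\rho\sqrt V$ has a finite limit $b$ along a subsequence. Then $\mathcal E/\kappa$ converges uniformly to $-\varphi\,(bh_2/6-h_3/48)$. This function has nonzero slope at $0$, so its absolute value is not maximal there. As $L=|\mathcal E(0)|$, this contradicts $D/L\to1$. ∎

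## Appendix B. The likelihood ratio on the whole line

For $\theta\in\mathbb R$, let $q_\theta=qe^\theta/(1-q+qe^\theta)$. Define $\rho_\theta,v_\theta,V_\theta$ by substituting $q_\theta$ for $q$. Write
$$\Lambda(\theta)=\log\mathbb Ee^{\theta W}=\mu\theta+\tfrac12V\theta^2+R(\theta),\qquad R(\theta)=T\log(1-q+qe^\theta)-\mu\theta-\tfrac12v\theta^2.$$
Then
$$R'=T(q_\theta-q-u\theta),\qquad R''=V_\theta-V,\qquad R'''=v_\theta\rho_\theta.$$
Finally, set
$$x(\theta)=\theta\sqrt V+\frac{R'}{\sqrt V},\qquad J=R+\frac{(R')^2}{2V},\qquad \eta=\frac{v_\theta}{2V_\theta^2},\qquad U_\pm=J-\frac12\log\frac{V_\theta}V\pm\eta.$$
Since $x'=V_\theta/\sqrt V\ge s^2/\sqrt V$, the map $\theta\mapsto x(\theta)$ is an increasing bijection of $\mathbb R$.

**Lemma 2.** *If $s^2\ge\max\{100,\log T\}$, then for every $q$ and every real $\theta$,*
$$U_-(\theta)\le\log\frac{p(x(\theta))}{\varphi(x(\theta))}\le U_+(\theta).$$

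*Proof.* We have $100\le V_\theta\le s^2+T/4\le e^{s^2}$, so all of Lemma 1 applies at every sampling rate. Inversion gives $p(0)=\varphi(0)+\frac1\pi\int_0^\infty\operatorname{Re}r$. By (5) and the tail bound, $|p(0)/\varphi(0)-1|\le0.43\kappa$. As $\kappa\le0.01$, it follows that $|\log(p(0)/\varphi(0))|\le\kappa/2$.

Tilting by $e^{\theta W}$ gives the law $\mathrm{Bin}(T,q_\theta)+\mathcal N(\theta s^2,s^2)$, whose mean is $w=\Lambda'(\theta)=\mu+x(\theta)\sqrt V$. Apply the preceding estimate at rate $q_\theta$. The tilted density at $w$ is then within a factor $e^{\pm\eta}$ of $(2\pi V_\theta)^{-1/2}$. Undoing the tilt multiplies it by $e^{\Lambda(\theta)-\theta w}$, and substitution shows that
$$\Lambda(\theta)-\theta w=-x(\theta)^2/2+J(\theta).\tag{7}$$
Rescaling from $W$ to $X$ proves the claim. ∎

**Proof of Theorem 2.** We determine the signs of $U_\pm$ at two points near the origin and extend them outward by monotonicity. Assumption 1 gives $0<\lambda\le0.1$ and $\kappa\le\lambda/10$.

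*Step 1: derivatives.* We have $\rho_\theta'=-(1-\rho_\theta^2)/2$, so $|\rho_\theta-\rho|\le|\theta|/2$. Also,
$$(\log V_\theta)'=\rho_\theta v_\theta/V_\theta,\qquad(\log\eta)'=\rho_\theta(1-2v_\theta/V_\theta).$$
Both have absolute value at most 1. Since $V_\theta\ge100$, differentiation gives
$$U_\pm'=\frac{R'V_\theta}V-c_\pm(\theta)\frac{R'''}{V_\theta},\qquad c_\pm(\theta)\in[0.495,0.505].\tag{8}$$
Wherever $\rho_\theta>0$,
$$(\log R''')'=\frac{3\rho_\theta^2-1}{2\rho_\theta}\in\Bigl[-\frac1{2\rho_\theta},\,1\Bigr].\tag{9}$$
In particular, $e^{-|\theta|/\rho}\le R'''/(v\rho)\le e^{|\theta|/\rho}$ for $|\theta|\le\rho$.

*Step 2: the central range.* Let $|\theta|\le\rho/4$ and $\beta=\theta\sqrt V$. This range includes all $|\beta|\le5/2$. Here $|R'''/(v\rho)-1|\le1.2|\theta|/\rho$. Integrating three times gives
$$\frac{R''}V=\lambda\beta\,(1\pm0.15),\qquad\frac{R'}{\sqrt V}=\frac{\lambda\beta^2}2(1\pm0.1),\qquad R=\frac{\lambda\beta^3}6(1\pm0.075),\tag{10}$$
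where $1\pm c$ denotes a number in $[1-c,1+c]$. In addition, $\eta\le e^{1/4}\kappa/2\le0.065\lambda$.

Since $\lambda|\beta|\le1/4$, we have $|x(\theta)-\beta|\le0.1375|\beta|$. Hence any $x$ with $|x|\le z\le\rho\sqrt V/5$ comes from a $\theta$ in this range, with $|\beta|\le1.16z$. For $z\ge5/2$, (10) yields
$$|J|+\frac12\Bigl|\log\frac{V_\theta}V\Bigr|+\eta\le\lambda\bigl(0.22|\beta|^3+0.7|\beta|+0.07\bigr)\le\frac{\lambda z^3}2.\tag{11}$$
This proves the last assertion of the theorem.

*Step 3: the right tail.* At $\beta=2.2$, (10) gives $x(\theta)<5/2$ and
$$U_-\ge(1.64-1.265-0.065)\lambda>0.3\lambda.$$

We claim that $R'\ge0$ on $[0,\Theta]$. Put $\theta_0=\log((1-q)/q)$, so that $\Theta=2\sinh\theta_0\ge2\theta_0$. On $[0,2\theta_0]$ we have $q\le q_\theta\le1-q$, so $R''\ge0$. On $[2\theta_0,\Theta]$ we have $q_\theta-q\ge\rho\ge u\theta$. The claim follows, and it implies $x(\Theta)\ge\Theta\sqrt V$.

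Now let $2.2/\sqrt V\le\theta\le\Theta$. If $R'''(\theta)\le0$, then $U_-'\ge0$ by (8). Otherwise $R'''>0$ on $[0,\theta]$, so $V_\theta\ge V$. The upper bound in (9) then gives
$$R'(\theta)=\int_0^\theta yR'''(\theta-y)\,dy\ge R'''(\theta)\int_0^{2/\sqrt V}ye^{-y}dy\ge\frac{R'''(\theta)}V,$$
and again $U_-'\ge0$. Thus $U_-\ge0.3\lambda$ throughout the interval, and Lemma 2 gives the right-tail bound.

*Step 4: the left tail.* For $\theta\le0$ we have $R'\ge0$ and $v_\theta/V_\theta\le v/V$. At $\beta=-5/2$, therefore, $x(\theta)\ge-5/2$ and
$$\frac12\log\frac V{V_\theta}=\frac12\int_\theta^0\rho_y\frac{v_y}{V_y}\,dy\le\frac12\cdot\frac98\cdot\frac52\lambda\le1.41\lambda.$$
Together with (10), this gives
$$U_+\le(-2.40+0.60+1.41+0.065)\lambda<-0.3\lambda.$$
It remains to prove $U_+'\ge0$ for $\theta\le-5/(2\sqrt V)$. By (8), it suffices to show that $R'V_\theta\ge0.505\,v\rho_\theta$.

If $|\theta|\le\rho$, Step 1 gives $V_\theta\ge V/e$ and
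$$R'\ge v\rho\theta^2\int_0^1(1-y)e^{-y}dy=v\rho\theta^2/e.$$
Hence $R'V_\theta\ge6.25e^{-2}v\rho\ge0.84v\rho$, while $\rho_\theta\le1.5\rho$.

If $|\theta|>\rho$, convexity of $R'$ on $(-\infty,0]$ gives $R'(\theta)\ge(|\theta|/\rho)R'(-\rho)\ge v\rho^2|\theta|/e$. Since $V_\theta\ge s^2\ge100/\rho^2$, we get $R'V_\theta\ge36v|\theta|$, while $\rho_\theta\le1.5|\theta|$. The required inequality holds in both cases. ∎

## Appendix C. Proofs of the privacy guarantees

**Proof of Theorem 3.** The function $\ell=\log(dG/dQ)$ is a convex quadratic with negative minimum, and
$$\ell'(x)=\frac v{s^2}(x-x_0)=\frac{\nu V}{s^2}\Bigl(1-\frac x{x_0}\Bigr),\qquad x_0=-\frac{\sqrt V}{1-q}\in[-2\sqrt V,-\sqrt V].$$
In each order we may assume that the Gaussian pair's $\varepsilon$ is positive. Its divergence at $\varepsilon$ then equals $\delta$ by continuity. It suffices to find an event that gives the true pair a divergence larger than $\delta$ at that $\varepsilon$.

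*Absent versus present.* Let $\varepsilon=\varepsilon_{Q,G}(\delta)$. The optimal event $S=\{\ell<-\varepsilon\}$ is a nonempty interval centered at $x_0\le-10$. Suppose that it contains $-5/2$. For $y\in[-5,-5/2]$, the formula for $\ell'$ gives $\ell(-5/2)-\ell(y)\ge\frac58\nu(|y|-5/2)$. Therefore
$$\delta=\int\varphi\,(e^{-\ell}-e^\varepsilon)_+\ge\int\varphi\,(-\ell-\varepsilon)_+\ge\frac{5\nu}8\int_{5/2}^5\bigl(y-\tfrac52\bigr)\varphi(y)\,dy>0.0012\,\nu.$$
This contradicts the upper limit on $\delta$, so $S\subset(-\infty,-5/2]$. Theorem 2 gives $P(S)<G(S)$, and hence $Q(S)-e^\varepsilon P(S)>\delta$.

*Present versus absent.* Let $\varepsilon=\varepsilon_{G,Q}(\delta)$. The optimal event $\{\ell>\varepsilon\}$ consists of a half-line $S=(x_+,\infty)$ and its reflection about $x_0$. Let $\delta_+$ and $\delta_-$ be their respective contributions to $\delta=\int\varphi\,(1-e^{\varepsilon-\ell})_+$.

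Suppose that $x_+\le5/2$. Since $\ell'\ge\nu$ on $[0,\infty)$, we would have
$$\delta\ge\int_{5/2}^\infty\varphi(y)\bigl(1-e^{-\nu(y-5/2)}\bigr)dy\ge\min\{1,\nu\}\bigl[\bar\Phi(\tfrac52)-e^3\bar\Phi(\tfrac72)\bigr]>0.0015\min\{1,\nu\}.$$
Hence $x_+>5/2$. Put $b=G(S)$. Integration by parts and $\bar\Phi(y)\le\varphi(y)/y$ give
$$\delta_+\le\int_S\varphi\,(\ell-\varepsilon)=\int_S\bar\Phi\,\ell'\le\frac v{s^2}(1+0.8\sqrt V)\,b\le\lambda V^2b.$$
Reflection preserves $\ell$, and $\varphi(2x_0-y)\le e^{-2V}\varphi(y)$ for $y\ge0$. So $\delta_-\le e^{-2V}\delta_+\le0.01\lambda b$. Since $\delta_+\le b$, we also have $\delta\le2b$.

Next, $\Theta\sqrt V\ge4\rho s\ge40$, so the lower limit on $\delta$ gives
$$\bar\Phi(\Theta\sqrt V)\le0.01e^{-\Theta^2V/2}\le0.01\lambda\delta\le0.02\lambda b.$$
By Theorem 2, $P(S)\ge(1+0.3\lambda)(1-0.02\lambda)b\ge(1+0.27\lambda)b$. Consequently,
$$P(S)-e^\varepsilon Q(S)\ge\delta_++0.27\lambda b\ge\delta+0.26\lambda b>\delta.$$

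*Upper bounds.* Here $z\ge5/2$ and $a\ge\lambda$. Theorem 2 gives $p\le e^a\varphi$ on $(-\infty,z]$ and $p\ge e^{-a}\varphi$ on $[-z,z]$. Chernoff's bound, (7) and (11) give
$$\Pr[X>z]\le e^{a-z^2/2}\le e^aa\delta.$$
Also, $Q(\mathbb R\setminus[-z,z])\le2\bar\Phi(z-\nu)\le\lambda\delta\le a\delta$. For every $\varepsilon\ge0$, it follows that
$$\delta_{P,Q}(\varepsilon+a)\le e^a\bigl(\delta_{G,Q}(\varepsilon)+a\delta\bigr),\qquad\delta_{Q,P}(\varepsilon+a)\le\delta_{Q,G}(\varepsilon)+a\delta.$$
In each order, take the least $\varepsilon$ at which the Gaussian divergence is at most $(1-2a)\delta$. The claims follow from $e^a(1-a)\le1$. ∎

**Proof of Proposition 1.** Let $I$ be the Legendre transform of $\Lambda/T$, which does not depend on $T$. Put
$$I_G(y)=\frac{(y-q)^2}{2(\sigma^2+u)},\qquad I_0(y)=\frac{y^2}{2\sigma^2}.$$
By Lemma 2 and (7), the density of $W$ at $Ty$ is $e^{-TI(y)+O(\log T)}$, uniformly in $y$. When $Ty=\Lambda'(\theta)$, we have
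$$I_G(y)-I(y)=J(\theta)/T,\qquad(I_0-I)'(y)=q_\theta/\sigma^2>0.$$

Let $y_c>q$ solve $I(y_c)=c$. We claim that $\varepsilon_{P,Q}(e^{-cT})/T\to I_0(y_c)-c$. For $q<y<y_c$, the event that the sum exceeds $Ty$ has probabilities $e^{-TI(y)+o(T)}$ and $e^{-TI_0(y)+o(T)}$ in the two worlds. The lower limit is therefore at least $I_0(y)-I(y)$.

For $y>y_c$, choose $y'<q$ with $I(y')>c$. For large $T$, Chernoff's bound shows that $W\notin[Ty',Ty]$ with probability at most $e^{-cT}$. Inside this interval the log-likelihood ratio is at most $T(I_0(y)-I(y))+O(\log T)$. Letting $y\to y_c$ from both sides proves the claim.

The same argument gives $\varepsilon_{G,Q}(e^{-cT})/T\to I_0(y_c^G)-c$, where $y_c^G>q$ solves $I_G(y_c^G)=c$. For its upper bound take $y'=2q-y$, since $I_0-I_G$ is convex and larger at $y$ than at $y'$.

The limit in the proposition is thus $I_0(y_c)-I_0(y_c^G)$. It has the sign of $I_G(y_c)-I(y_c)$, which is the sign of $J$ at the corresponding $\theta>0$. Recall that $J(0)=0$ and $J'=R'V_\theta/V$.

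If $q\ge1/2$, then $R''<0$ on $(0,\infty)$. So $J<0$ there, and $c^\star=0$.

If $q<1/2$, then on $(0,\infty)$ the function $R''$ is first positive and then negative, with limit $-v$. Hence $R'$, and in turn $J$, changes sign exactly once, from positive to negative. The threshold is
$$c^\star=\frac{x(\theta^\star)^2}{2T},\qquad\text{where $\theta^\star$ is the unique positive zero of $J$}.\tag{12}$$
Both $\theta^\star$ and $c^\star$ are independent of $T$.

The proof in Step 3 that $R'\ge0$ on $[0,\Theta]$ used only $q<1/2$. It gives $\theta^\star>\Theta$ and $x(\theta^\star)\ge\Theta\sqrt V$, which is the lower bound on $c^\star$. For the upper bound, take $\theta=2/q$. Then $R(\theta)<T[(1-q)\theta-u\theta^2/2]=0$. At $Ty=\mu+V\theta$, we obtain
$$TI(y)\ge Ty\theta-\Lambda(\theta)=V\theta^2/2-R(\theta)>TI_G(y).$$
This point lies beyond the sign change, so $x(\theta^\star)<2\sqrt V/q$. ∎

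**Proof of Proposition 2.** Let $Y=B_1-q$, and let $Z,N$ be standard Gaussians, with all three independent. Put $\tau^2=s^2+u$. The density of $(Y+sZ)/\tau$ relative to $\varphi$ is bounded, because $s<\tau$. The generating function of the Hermite polynomials gives
$$\mathbb E\,h_k\bigl((Y+sZ)/\tau\bigr)=n_k/\tau^k,\qquad n_k=\mathbb E(Y+i\sqrt uN)^k.$$
Here $n_1=n_2=0$ and $n_3=u\rho$. For $k\ge4$, the bounds $\mathbb E|Y|^k\le u\le1/4$ and $\mathbb E|N|^k\le\sqrt{k!}$ give
$$|n_k|\le2^{k/2-1}\bigl(u+u^{k/2}\sqrt{k!}\bigr)\le u\bigl(2^{k/2-1}+2^{1-k/2}\sqrt{k!}\bigr)\le u\sqrt{k!}.$$
By Parseval's identity and $\rho s\ge10$,
$$\chi^2\bigl(Y+sZ\,\big\|\,\sqrt uN+sZ\bigr)=\sum_{k\ge3}\frac{n_k^2}{k!\,\tau^{2k}}\le\frac{u^2}{s^6}\Bigl(\frac{\rho^2}6+\frac1{s^2-1}\Bigr)\le\Bigl(\frac{0.43\,u\rho}{s^3}\Bigr)^2.$$

Let $H$ be the Hellinger distance, normalized as the $L^2$ distance between square roots of densities. It satisfies $H^2\le\chi^2$ and does not increase under convolution with a common law. In $W-\mu$, replace the $T$ centered Bernoulli variables one at a time by $\mathcal N(0,u)$ variables. Every intermediate sum contains the full noise $sZ$, so the bound above applies to each replacement. The triangle inequality gives
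$$H(P,G)\le0.43\,Tu\rho/s^3.$$
Total variation is at most $H$, and $H^2$ is subadditive over independent samples. The true and Gaussian collections of scores are therefore within total variation $0.43\,u\rho\,\sigma^{-3}\sqrt{m/T}$. The probability of $\{\widehat\varepsilon\le\varepsilon_{\rm Gauss}\}$ changes by at most this amount, and Theorem 3 gives $\varepsilon_{\rm Gauss}\le\varepsilon_{\rm true}$. ∎
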